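\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\QNC}{\mathcal{QNC}}
\newcommand{\DMRC}{\mathcal{DMRC}}
\newcommand{\CNOT}{\textnormal{CNOT}}
\newcommand{\ready}{\textnormal{ready}}
\newcommand{\fetch}{\textnormal{fetch}}
\newcommand{\try}{\textnormal{try}}
\newcommand{\back}{\textnormal{back}}
\newcommand{\done}{\textnormal{done}}
\renewcommand{\epsilon}{\varepsilon}

\title{Quantum Circuit Simulation in MapReduce:\\ A Logarithmic Speed-Up Without Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei and Wada simulate logarithmically many levels of a Boolean circuit in a constant number of MapReduce rounds. Their reducers evaluate overlapping subcircuits and therefore need many copies of each intermediate value. We ask whether the speed-up survives when the values are qubits, which cannot be copied, and we show that it does. Let $2\le k\le n$. Every circuit of depth $D$ on $n$ qubits, with arbitrary two-qubit gates and arbitrary connectivity, can be implemented exactly in $O((D+\log n)/\log k)$ rounds by quantum reducers that hold $k$ qubits each. The program is compiled nonuniformly from the circuit, has a fixed communication pattern, uses $O(nk\log^3n)$ qubits in total, and returns all ancillas to zero. For fixed communication patterns, the number of rounds is optimal when $D\in\Theta(\log n)$. In particular, for every $0<\epsilon<1/2$, depth $O(\log^{i+1}n)$ takes $O(\log^in)$ rounds with $O(n^{1-\epsilon})$ qubits per reducer and $O(n^{2(1-\epsilon)})$ in total. The main new ingredient is an asynchronous form of gate synthesis. It also shows that, with ancillas, every such circuit has a Clifford+$T$ approximation of error $\eta$ and depth $O(D+\log(n/\eta))$. The depth overhead of passing to this finite gate set is thus only additive.
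\end{abstract}

\section{Introduction}

A round of MapReduce can do more than a level of a circuit. Frei and Wada~\cite{FW} quantify the difference by the inclusion $\NC^{i+1}\subseteq\DMRC^i$: a Boolean circuit of bounded fan-in is evaluated in a number of rounds that is smaller than its depth by a logarithmic factor. Their simulation spends memory on duplicate work, so it appears to depend on the fact that bits can be copied. In this paper, we obtain the same speed-up for quantum circuits, where copying is impossible.

Below, we explain the question, review the related work, and state our results. Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:main} contains the simulations and the lower bounds, and Section~\ref{sec:conclusion} lists the questions that remain open.

\subsection{Background and Motivation}

In each round of a MapReduce computation, the data items receive keys, items with the same key are brought together, and a reducer processes each group. No reducer can hold all of the data, and the main cost is the number of rounds.

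Frei and Wada use two methods. For $\NC^1$, they evaluate the permutation branching programs given by Barrington's theorem~\cite{B}. For the higher classes, they cut the circuit into slices of depth $h\in\Theta(\log n)$ and hand each output of a slice to a reducer, together with its \emph{down-circuit}, the part of the slice on which it depends. Both methods copy. A variable is sent to all instructions that read it, and a gate is evaluated in all down-circuits that contain it.

Now let the data items be qubits and the reducers be small quantum computers. An output of a slice still depends on at most $2^h$ inputs, but each of these inputs may be needed by $2^h$ reducers and can be sent to only one. If the gates act on neighbors along a line, the slice can be tiled by two layers of disjoint blocks. For a general circuit, such as one wired along an expander, no such tiling is available. We are led to the following question.

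\begin{quote}
Do reducers with $k$ qubits speed up every quantum circuit by a factor of order $\log k$?
\end{quote}

For a fixed communication pattern, a round is just a layer of $k$-qubit gates. We are thus asking a basic question about quantum circuits: how much depth is saved by allowing larger gates?

\subsection{Related Work}

The classical model is due to Karloff et al.~\cite{KSV}, and a logarithmic speed-up with polynomially many machines appears in Roughgarden et al.~\cite{RVW}. A quantum adaptation of MapReduce is sketched by Rohde et al.~\cite{R}. We have not found our question in the literature, but the following results bear on it.

\begin{enumerate}
\item Speelman~\cite{S} shows that two parties who share $O((68n)^d)$ EPR pairs can apply a Clifford+$T$ circuit with $d$ layers of $T$ gates using one simultaneous exchange of messages. He routes qubits through teleportations, as in the garden-hose model~\cite{BFSS}. Dulek et al.~\cite{DSS} steer such teleportations by Barrington's programs. Girish et al.~\cite{GMPY} extend Speelman's protocol to many parties and take light cones into account. This is the work closest to ours. Related constructions have recently been used to compress circuits with few $T$ layers to constant depth with unbounded fan-out~\cite{FS,MH}.

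\item These protocols rely on the algebraic properties of the $T$ gate, so other gates have to be approximated first. Vasconcelos~\cite{V} compiles a circuit of size $s$ and depth $D$ into a finite set of bounded-size gates with error $\eta$ and depth $O(D\log\log(s/\eta))$.

\item Dolev and Cree~\cite{DC} treat arbitrary gates directly in the two-party setting, but their entanglement cost is exponential in the volume of a light cone. Nehoran et al.~\cite{NSY} and Cao~\cite{C} implement every unitary in constant depth with fan-out, using exponentially many qubits. Cao deduces a polynomial bound for circuits of logarithmic depth on a line.
\end{enumerate}

To our knowledge, the best answer that can be assembled from these results combines the first two. For circuits of polynomial size and $k=n^{\Omega(1)}$, it gives an approximate simulation in $O(1+D\log\log n/\log n)$ rounds. This is not constant for circuits of logarithmic depth.

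\subsection{Contribution}

We answer the question affirmatively for all circuits of at least logarithmic depth. For $2\le k\le n$, every circuit of depth $D$ on $n$ qubits is implemented \emph{exactly} in
\[
O\Bigl(\frac{D+\log n}{\log k}\Bigr)
\]
rounds, with $k$ qubits per reducer and $O(nk\log^3n)$ qubits in total (Theorem~\ref{thm:main}). The gates may have transcendental entries and may join any two qubits. This yields the quantum counterpart of $\NC^{i+1}\subseteq\DMRC^i$ for all $i\ge0$ and $0<\epsilon<1/2$ (Corollary~\ref{cor:classes}). As in~\cite{FW}, memory is measured against the circuit: $n$ counts all of its qubits, including its workspace. Unlike in~\cite{FW}, the circuit is compiled into the program beforehand. The exact program contains angles that we do not know how to compute efficiently. They are not needed for circuits of polynomial size if an inverse polynomial error is acceptable.

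The proof has two parts. The first treats Clifford+$T$ circuits (Theorem~\ref{thm:ct}) and uses both devices of Frei and Wada, with the branching programs working inside the slices. Its mechanism is that of~\cite{S,GMPY}. We add only the bounds on each reducer and the cleaning of the ancillas, but we give a complete proof.

The second part is the main new step. It rewrites an arbitrary circuit exactly, in depth $O(D+\log n)$, so that all gates outside Clifford+$T$ lie in six layers (Theorem~\ref{thm:normal}). We perform each rotation by a known repeat-until-success procedure and let it start as soon as its own predecessors have finished. The same construction gives Clifford+$T$ approximations of depth $O(D+\log(n/\eta))$. For $D\in\Omega(\log(n/\eta))$, this removes the factor $\log\log(s/\eta)$ from the bound of~\cite{V}. In particular, for $i\ge1$, the nonuniform bounded-error class $\QNC^i$ is the same for arbitrary gates as for Clifford+$T$.

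Finally, we show that the factor $\log k$ cannot be improved in general and that, for shallow circuits, an unbounded speed-up requires superlinear total memory (Proposition~\ref{prop:lower}).

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two, and $\oplus$ is addition modulo two. We write $\ket0$ for the all-zero state of any number of qubits.

\subsection{Quantum Circuits}

A \emph{circuit} of depth $D\ge1$ is a sequence of $D$ layers. Each layer consists of unitary gates on disjoint sets of one or two qubits. We identify a circuit with the unitary that it computes. The class $\QNC^i$ consists of the languages decided with bounded error by circuits of polynomial size and depth $O(\log^in)$.

We denote the Pauli matrices by $X,Y,Z$ and the Hadamard gate by $H$, and we let $T=\textnormal{diag}(1,e^{i\pi/4})$ and $S=T^2$. A \emph{Clifford+$T$ circuit} uses only $H$, $T$, and $\CNOT$. Since $T^{-1}=T^7$, inverting such a circuit increases its depth by a constant factor at most.

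A unitary $A$ \emph{implements $U$ with residue $\ket\xi$} if $A\ket\psi\ket0=(U\ket\psi)\ket\xi$ for all $\ket\psi$. It \emph{implements} $U$ if this holds with $\ket\xi=\ket0$. It implements $U$ \emph{with error $\eta$} if $\|A\ket\psi\ket0-(U\ket\psi)\ket0\|\le\eta$ for all unit vectors $\ket\psi$. We use three known facts.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textnormal{\cite{Ba}} Every unitary on at most three qubits is a product of $O(1)$ one-qubit gates and $\CNOT$ gates.
\item[(b)] \textnormal{\cite{GS}} Every unitary on qubits with entries in $\mathbb Z[1/\sqrt2,i]$ is implemented by a Clifford+$T$ circuit with at most one ancilla.
\item[(c)] \textnormal{\cite{KMM}} For $0<\eta\le1/2$, every one-qubit gate is implemented with error $\eta$ by $O(\log(1/\eta))$ Clifford+$T$ gates with $O(1)$ ancillas.
\end{enumerate}
\end{theorem}

We apply part (b) only to a fixed finite set of gates, such as reversible Boolean operations and controlled versions of swaps, Pauli matrices, $H$, and $T$. We call these gates \emph{elementary}. Each of them costs constant depth.

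\subsection{The Quantum MapReduce Model}

A \emph{quantum MapReduce program} acts on $M$ qubits, its \emph{total memory}. Each round consists of three steps.
\begin{enumerate}
\item \textbf{Map step:} Every qubit is assigned a classical key.
\item \textbf{Shuffle step:} All qubits with the same key are moved to the same reducer.
\item \textbf{Reduce step:} Every reducer applies a unitary to its qubits.
\end{enumerate}
The program has \emph{reducer memory} $k$ if no reducer receives more than $k$ qubits. All keys and unitaries are fixed in advance, and there are no measurements and no prior entanglement. These restrictions only strengthen our upper bounds.

Following~\cite{KSV,FW}, we are especially interested in programs for $n$-qubit circuits with $k\in O(n^{1-\epsilon})$ and $M\in O(n^{2(1-\epsilon)})$ whose reducers are circuits of polynomial size. The reducers of such a program fit on $O(n^{1-\epsilon})$ machines with $O(n^{1-\epsilon})$ qubits each.

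\section{Simulating Quantum Circuits by MapReduce}\label{sec:main}

Section~\ref{sec:tool} shows how to dispose of a residue. We then simulate Clifford+$T$ circuits in Section~\ref{sec:ct} and reduce the general case to them in Section~\ref{sec:general}. The lower bounds follow in Section~\ref{sec:lower}.

\subsection{A Technical Tool}\label{sec:tool}

Our constructions leave behind a highly entangled residue. We erase it by running the construction backwards on a dummy input on which the circuit is switched off.

Given a circuit $C$ of depth $D$ on $n$ qubits, we attach a control qubit and a work qubit to each of its qubits. We replace every gate by its version controlled by the control qubit of its first argument, and we decompose this gate by Theorem~\ref{thm:known}(a) or, if $C$ is a Clifford+$T$ circuit, by Theorem~\ref{thm:known}(b). The resulting circuit $\widehat C$ has $3n$ qubits and depth $O(D)$, it is a Clifford+$T$ circuit if $C$ is one, and
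\[
\widehat C\ket\psi\ket{1^n}\ket{0^n}=(C\ket\psi)\ket{1^n}\ket{0^n},
\qquad
\widehat C\ket{0^{3n}}=\ket{0^{3n}}.
\]

\begin{lemma}\label{lem:clean}
Let $\eta\ge0$, let $A$ be a unitary, and let $\ket\xi$ be a vector such that $\|A\ket\varphi\ket0-(\widehat C\ket\varphi)\ket\xi\|\le\eta$ for all unit vectors $\ket\varphi$. Then $C$ is implemented with error $2\eta$ by one application of $A$, one of $A^{-1}$, and two layers of $X$ gates, with $O(n)$ further ancillas.
\end{lemma}

\begin{proof}
Set the control qubits to $1^n$, apply $A$, and flip the control qubits back. The state is now within $\eta$ of $(C\ket\psi)\ket{0^{2n}}\ket\xi$. Apply $A^{-1}$ to $3n$ fresh qubits and the register holding $\ket\xi$. By the hypothesis for $\ket\varphi=\ket{0^{3n}}$, the vector $A^{-1}\ket{0^{3n}}\ket\xi$ is within $\eta$ of $\ket0$.
\end{proof}

\subsection{Simulating Clifford+$T$ Circuits}\label{sec:ct}

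The plan is to replace every wire of a slice by a teleportation, so that all gates can act at once. Each teleportation introduces a Pauli error that only its sender knows. Such an error cannot be moved past a $T$ gate without a correction, and no single reducer knows whether the correction is due. Following Speelman~\cite{S}, we let the qubit itself travel through a branching program that decides this.

We use the following permutation branching programs. There is a finite set $\Omega$ of states, which contains two distinguished states $0$ and $1$. An \emph{instruction} $(y;\omega,\omega')$ exchanges the states $\omega$ and $\omega'$ if the Boolean variable $y$ is $1$, and it does nothing otherwise. A \emph{branching program} of length $\ell$ is a sequence of $\ell$ instructions; we may assume that $|\Omega|\le2\ell+2$. It \emph{computes} a Boolean function $f$ of the variables if the composition of its instructions maps $\beta$ to $\beta\oplus f$ for both $\beta\in\{0,1\}$.

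\begin{lemma}\label{lem:bp}
A variable is computed in length $1$. If $f$ and $g$ are computed in lengths $\ell_f$ and $\ell_g$, then $f\oplus g$ is computed in length $\ell_f+\ell_g$, and $fg$ in length $4\ell_f+\ell_g$.
\end{lemma}

\begin{proof}
Use $(y;0,1)$ for a variable and concatenation for $f\oplus g$. For the product, let $F_{uv}$ and $G_{uv}$ be copies of the two programs with distinguished states $u,v\in\{0,1,2,3\}$ and with all other states outside this set. Run $F_{02},F_{13},G_{23},F_{02},F_{13}$. If $f=0$, each of the five parts fixes $0$ and $1$. If $f=1$, the state $\beta$ moves to $2+\beta$, then to $2+(\beta\oplus g)$, and then to $\beta\oplus g$.
\end{proof}

A \emph{network} is a sequence of nodes joined by wires, each of which carries one qubit forward from its \emph{tail} node. A wire need not end in a node. Every wire $e$ has two \emph{error bits} $x_e$ and $z_e$ and applies $X^{x_e}Z^{z_e}$ to its qubit. There are four kinds of nodes. An \emph{input node} emits an input qubit, a \emph{source} emits $\ket0$, and a \emph{gate node} applies $H$, $T$, $S$, or $\CNOT$. A \emph{switch} swaps its two qubits if one specified error bit is $1$. This bit must belong to a wire whose tail is an earlier node, called the \emph{parent} of the switch.

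In the next lemma, we regard the inputs of a circuit as identity gates in layer $0$. An \emph{ancestor} of a gate or output is a gate from which it can be reached along the circuit. The ancestors thus form the down-circuit of~\cite{FW}.

\begin{lemma}\label{lem:network}
For every Clifford+$T$ circuit $C$ of depth $h$ on $m$ qubits, there is a network with the following properties.
\begin{enumerate}
\item The nodes are partitioned into one \emph{gadget} of at most $64^h$ nodes for each gate. The parent of a switch in the gadget of $g$ lies in the gadget of an ancestor of $g$.
\item On input $\ket\psi$, there are $m$ output wires that carry $\bigl(\bigotimes_jX^{a_j}Z^{b_j}\bigr)C\ket\psi$ up to a phase, and all other wires without an end carry basis states. The phase, these basis states, and the bits $a_j,b_j$ depend only on the error bits.
\item The bits $a_j$ and $b_j$ are computed by branching programs of length at most $64^h$. These read only error bits of wires whose tails lie in gadgets of ancestors of output $j$.
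\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$, each gadget is an input node, and $a_j,b_j$ are the error bits of its wire. For the induction step, let $\ell=64^{h-1}$ and consider the gates of the last layer. We suppress phases that depend only on the error bits.

The gadget of $H$ or $\CNOT$ is a single gate node. These gates map Pauli operators to Pauli operators under conjugation. Each new exponent is the sum of at most two old exponents and one new error bit, so it is computed in length $2\ell+1$.

Now consider a $T$ gate whose incoming qubit carries the error $X^aZ^b$. Let $B$ be the branching program for $a$, and let $\Omega$ be its set of states. The gadget has one \emph{lane} of wires for each state. Lane $0$ begins with a $T$ node applied to the incoming qubit, and the other lanes begin with sources. Next, each instruction $(y;\omega,\omega')$ of $B$ becomes a switch on lanes $\omega$ and $\omega'$ that is controlled by $y$. Then comes an $S$ node on lane $1$, and then a second copy of the switches. The output of the gadget is the last wire of lane $0$. There are at most $2\ell+1$ sources and at most $2\ell+2\le4\ell$ other nodes. Together with the third property for the program $B$, this gives the first property.

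The first copy of $B$ takes the incoming qubit to lane $a$, and the second takes it back to lane $0$. Hence it passes through the $S$ node exactly if $a=1$. The qubits from the sources meet only Pauli errors, swaps, and $S$, so they remain in basis states.

Let $x$ and $z$ be the sums modulo two of the bits $x_e$ and $z_e$ over the wires that the incoming qubit traverses after the $T$ node. Let $u$ be the part of the sum $x$ that comes from wires whose tails precede the $S$ node. Up to phases, we have
\[
TX^aZ^b=X^aZ^bS^{-a}T
\qquad\text{and}\qquad
S^aX^{a\oplus u}=X^{a\oplus u}Z^{a(a\oplus u)}S^a .
\]
The factors $S^a$ and $S^{-a}$ therefore cancel. The gadget applies $T$ and leaves the error $X^{a'}Z^{b'}$, where
\[
a'=a\oplus x,\qquad b'=b\oplus z\oplus a(a\oplus u).
\]

It remains to compute these bits. For $x$, we use the state set $\Omega\times\{0,1\}$ with distinguished states $(0,0)$ and $(0,1)$. Go through the nodes of the gadget other than the sources, in order. If the node is a switch $(y;\omega,\omega')$, append the two instructions $(y;(\omega,\beta),(\omega',\beta))$ for $\beta\in\{0,1\}$. Then, for each wire $e$ that leaves the node, say on lane $\lambda$, append $(x_e;(\lambda,0),(\lambda,1))$. The first coordinate now follows the qubit, and the second adds up the errors on its way. At the end, repeat the instructions that came from switches in reverse order, which returns the first coordinate to $0$. This takes at most six instructions per node, hence at most $24\ell$ in all. The same construction computes $z$ and, if stopped before the $S$ node, computes $u$.

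By Lemma~\ref{lem:bp}, the bit $a'$ is computed in length $25\ell$, and $b'$ in length $\ell+24\ell+(4\ell+25\ell)\le64\ell$. These programs read only the variables of the programs for $a$ and $b$ and the error bits of the new gadget.
\end{proof}

Every switch depends on just one earlier node. This is what allows the reducers to execute the whole network without communicating.

\begin{lemma}\label{lem:three}
Every Clifford+$T$ circuit of depth $h\ge1$ on $m$ qubits is implemented with a residue by a three-round program with total memory $m2^{O(h)}$. Its reducers are Clifford+$T$ circuits with $2^{O(h)}$ qubits and gates.
\end{lemma}

\begin{proof}
Take the network of Lemma~\ref{lem:network}. In the first round, we prepare a pair $(\ket{00}+\ket{11})/\sqrt2$ for each wire. The tail of the wire owns the first half, and the node in which the wire ends, if any, owns the second. An input node also owns its input qubit, and a source owns a fresh qubit.

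To \emph{execute} a node, we first apply its operation to its incoming qubits. Then, for each outgoing wire $e$, we apply a $\CNOT$ from the qubit to be sent to the first half of the pair, followed by $H$ on the qubit to be sent. This is teleportation without the measurement. It turns a state $\ket\varphi$ of that qubit into
\[
\frac12\sum_{x_e,z_e\in\{0,1\}}\ket{z_e}\ket{x_e}\otimes X^{x_e}Z^{z_e}\ket\varphi ,
\]
where the last factor is the second half of the pair. The two error bits are stored in qubits owned by the tail. A switch is a controlled swap whose control is such a qubit of its parent. Executing all nodes in order thus produces the uniform superposition, over all values of the error bits, of these values together with the corresponding output of the network.

The parent relation partitions the nodes into trees. Executing a node touches only qubits owned by nodes of its own tree. The ordered product of all executions is therefore a tensor product over the trees. We perform it in the second round, with one reducer per tree. If the root of a tree lies in the gadget of $g$, then the entire tree lies in the gadgets of gates that can be reached from $g$. There are fewer than $2^{h+1}$ such gates, so the tree has $2^{O(h)}$ nodes.

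At the end of the second round, the reducers use $\CNOT$ gates to make, for each output $j$, a private copy of each error bit read by the branching programs for $a_j$ and $b_j$. There are at most $2\cdot64^h$ copies per output and at most $2^{h+1}$ copies per error bit.

In the third round, reducer $j$ receives these copies, output qubit $j$, and the position in which input qubit $j$ was stored. It computes $a_j$ and $b_j$, undoes $X^{a_j}Z^{b_j}$, uncomputes the two bits, and swaps the output into the input position. Every term of the superposition is now $C\ket\psi$ tensored with a vector that does not depend on $\ket\psi$. Hence so is their sum.

All reducers consist of $2^{O(h)}$ elementary gates, and the network has at most $m(h+1)64^h$ nodes.
\end{proof}

Applying this lemma to consecutive slices gives the first simulation.

\begin{theorem}\label{thm:ct}
Let $k\ge2$. Every Clifford+$T$ circuit of depth $D$ on $m$ qubits is implemented by a program with $O(1+D/\log k)$ rounds, reducer memory $k$, and total memory $O(mk)$. Its reducers are Clifford+$T$ circuits with $O(k)$ gates.
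\end{theorem}

\begin{proof}
Let $C$ be a slice of depth at most $h$. Apply Lemma~\ref{lem:three} to $\widehat C$, and then Lemma~\ref{lem:clean} with $\eta=0$. For some absolute constant $c$, this implements $C$ in eight rounds with total memory $m2^{ch}$ and with at most $2^{ch}$ qubits and gates per reducer. If $k\ge2^c$, we cut the circuit into slices of depth $h=\lfloor(\log k)/c\rfloor$ and use the same ancillas for all of them. If $k<2^c$, we spend one round on each layer.
\end{proof}

\subsection{Simulating Circuits With Arbitrary Gates}\label{sec:general}

The gadget for $T$ works because the correction $S$ maps Pauli errors to Pauli errors. This fails for a rotation by a general angle. Approximating every gate separately would multiply the depth by an unbounded factor and would not be exact. We proceed as follows instead.

\begin{enumerate}
\item We divide the gates into rotations. Each rotation is performed by repeated attempts, which consume qubits prepared at the very beginning.
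\item We run the attempts asynchronously in a circuit of fixed shape.
\item We show that the total delay is $O(D+\log n)$ with high probability.
\item We remove the remaining probability of failure by amplitude amplification.
\item We apply this transformation to slices of logarithmic depth and invoke Theorem~\ref{thm:ct}.
\end{enumerate}

The first four steps prove a statement about circuits alone.

\begin{theorem}\label{thm:normal}
Let $C$ be a circuit of depth $D$ on $n\ge2$ qubits.
\begin{enumerate}
\item[(a)] $C$ is implemented by a circuit of depth $O(D+\log n)$ on $O(nD(D+\log n)^2)$ qubits that consists of Clifford+$T$ gates, apart from six layers of one-qubit gates.
\item[(b)] For $0<\eta<1$, $C$ is implemented with error $\eta$ by a Clifford+$T$ circuit of depth $O(D+\log(n/\eta))$ on $O(nD(D+\log(n/\eta))^2)$ qubits.
\end{enumerate}
\end{theorem}

The fifth step yields our main result.

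\begin{theorem}\label{thm:main}
Let $2\le k\le n$. Every circuit of depth $D$ on $n$ qubits is implemented by a quantum MapReduce program with $O((D+\log n)/\log k)$ rounds, reducer memory $k$, and total memory $O(nk\log^3n)$. Its reducers are circuits with $O(k)$ gates.
\end{theorem}

\subsubsection{Division Into Rotations}

A \emph{rotation} is a gate $e^{i\theta P}=(\cos\theta)I+i(\sin\theta)P$, where $P$ is a tensor product of one or two matrices from $\{I,X,Y,Z\}$. Every one-qubit gate is a product of four rotations, given by its phase and its Euler angles. So is $\CNOT=\exp(\frac{i\pi}4(I-Z)\otimes(I-X))$. By Theorem~\ref{thm:known}(a), a circuit $U$ of depth $D$ on $n$ qubits thus equals a circuit of $d\in O(D)$ layers of rotations $e^{i\theta_gP_g}$. After inserting rotations by the angle $0$, we may assume that every qubit belongs to exactly one rotation in every layer. The \emph{predecessors} of a rotation $g$ are the rotations of the previous layer that share a qubit with $g$. A rotation has at most two predecessors and is a predecessor of at most two rotations.

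We perform a rotation by the angle-doubling procedure of Vidal et al.~\cite{VMC}; see also Jones et al.~\cite{J}. For $j\ge1$, the \emph{angle qubit} $r_{g,j}$ is prepared in the state $\cos\alpha\ket0+i\sin\alpha\ket1$ with $\alpha=2^{j-1}\theta_g$. The $j$th \emph{attempt} of $g$ applies $P_g$ to the data, controlled by $r_{g,j}$, and then applies $H$ to $r_{g,j}$. On data $\ket\varphi$, the result is
\begin{equation}\label{eq:attempt}
\frac1{\sqrt2}\,\ket0\otimes e^{i\alpha P_g}\ket\varphi+\frac1{\sqrt2}\,\ket1\otimes e^{-i\alpha P_g}\ket\varphi .
\end{equation}
We call the outcome $0$ a success. If the first success occurs in attempt $w$, the accumulated angle is
\begin{equation}\label{eq:angle}
\bigl(2^{w-1}-(1+2+\dots+2^{w-2})\bigr)\theta_g=\theta_g .
\end{equation}
The attempts consist of elementary gates. Only the preparation of the angle qubits depends on $\theta_g$.

\subsubsection{Asynchronous Execution}

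A rotation needs two attempts on average, but the slowest rotation in a layer needs about $\log n$. We therefore cannot wait for a layer to finish before starting the next one. On the other hand, a circuit has fixed wiring and cannot select one of many angle qubits in constant depth. We solve both problems by letting the data walk along a row of angle qubits and then walk back.

Fix a number $\tau$ of steps. For each rotation $g$, we provide the angle qubits $r_{g,1},\dots,r_{g,\tau}$ and registers $Q_{g,0},\dots,Q_{g,\tau}$. Each register has one slot for every qubit on which $g$ acts. In step $t\in\{1,\dots,\tau\}$, we first compute the following control bits into fresh ancillas, for all $g$ and $1\le j\le\tau$:
\begin{align*}
\ready_g^t&=\textstyle\bigwedge_{g'\text{ predecessor of }g}\done_{g'}^{t-1},\\
\fetch_g^t&=\ready_g^t\wedge\neg\,\ready_g^{t-1},\\
\try_{g,j}^t&=\begin{cases}\fetch_g^{t-1}&\text{if }j=1,\\ \try_{g,j-1}^{t-1}\wedge r_{g,j-1}&\text{if }j>1,\end{cases}\\
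\back_{g,j}^t&=(\try_{g,j}^{t-1}\wedge\neg\,r_{g,j})\vee\back_{g,j+1}^{t-1},\\
\done_g^t&=\done_g^{t-1}\vee\back_{g,1}^t .
\end{align*}
Here an empty conjunction is $1$, and all bits with superscript $0$ or with index $j=\tau+1$ are $0$. We then apply three kinds of controlled operations.
\begin{enumerate}
\item If $\fetch_g^t=1$, swap each slot of $Q_{g,0}$ with the corresponding slot of $Q_{g',0}$, where $g'$ is the predecessor acting on that qubit. In the first layer, swap it with the input qubit instead.
\item If $\try_{g,j}^t=1$, swap $Q_{g,j-1}$ with $Q_{g,j}$ and make the $j$th attempt of $g$ on $Q_{g,j}$.
\item If $\back_{g,j}^t=1$, swap $Q_{g,j}$ with $Q_{g,j-1}$.
\end{enumerate}

All of these are elementary gates, and within one step every qubit takes part in $O(1)$ of them. We treat the five kinds of control bits and the three kinds of operations in the order listed, and we schedule the gates of each kind by a greedy coloring. A step then has constant depth.

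Let $V$ be the circuit that prepares the angle qubits, performs the $\tau$ steps, and finally swaps the registers $Q_{g,0}$ of the last layer with the input register. It has depth $O(\tau)$ and $O(nd\tau^2)$ qubits. Apart from its first layer, it is a Clifford+$T$ circuit. Let $\Pi$ be the projector onto the states in which $\done_g^\tau=1$ for all $g$ in the last layer.

For a family $w=(w_g)$ of positive integers, we define the finishing times
\[
f_g(w)=1+2w_g+\max\{f_{g'}(w)\mid g'\text{ is a predecessor of }g\},
\]
where an empty maximum is $0$. We let $f(w)=\max_gf_g(w)$.

\begin{lemma}\label{lem:async}
There is a vector $\ket\xi$ such that $\Pi V\ket\psi\ket0=(U\ket\psi)\ket\xi$ for all $\ket\psi$. Its squared norm is $p=\Pr[f(w)\le\tau]$, where the $w_g$ are independent and $\Pr[w_g=j]=2^{-j}$ for $j\ge1$.
\end{lemma}

\begin{proof}
We expand the state according to~\eqref{eq:attempt} whenever an attempt is made. After each step, this gives one term for every \emph{history}, that is, for every possible list of outcomes so far. By induction on the steps, in each term the control bits and the used angle qubits are in basis states, and the unused angle qubits are still in their initial states. Indeed, an angle qubit $r_{g,j}$ enters the control bits of step $t$ only in conjunction with $\try_{g,j}^{t-1}$, which is $0$ as long as that qubit is unused.

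Fix a history and a rotation $g$. Let $s$ be the step in which the last predecessor of $g$ is done, or let $s=0$ in the first layer. The recurrences give the following course of events, cut off after step $\tau$. The rotation fetches its data in step $s+1$, and in no other step. It makes attempt $j$ in step $s+1+j$, until some attempt $w_g$ succeeds. In the next $w_g$ steps, the data moves back to $Q_{g,0}$. Thus $g$ is done in step $s+1+2w_g$, and each of its qubits then rests in $Q_{g,0}$ until it is fetched. In particular, the operations that are active in one step touch disjoint data slots, so their order is irrelevant, and no angle qubit is used twice.

It follows that the histories kept by $\Pi$ correspond bijectively to the families $w$ with $f(w)\le\tau$. In such a history, every data qubit meets its rotations in the order of the layers, and attempts on disjoint data qubits commute. By~\eqref{eq:attempt} and~\eqref{eq:angle}, the term of $w$ is therefore
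\[
2^{-\sum_gw_g/2}\,(U\ket\psi)\ket{\xi_w}
\]
for a unit vector $\ket{\xi_w}$ that does not depend on $\ket\psi$. If $w_g<w'_g$ for some $g$, then the qubit $r_{g,w_g}$ is $0$ in $\ket{\xi_w}$ and $1$ in $\ket{\xi_{w'}}$. Hence these vectors are pairwise orthogonal, and summing over $w$ proves both claims.
\end{proof}

\subsubsection{Bounding the Delay}

Although every layer is likely to contain a slow rotation, no chain of dependent rotations is likely to contain many. This is an instance of the delay-sequence argument known from packet routing~\cite{U}.

\begin{lemma}\label{lem:delay}
For $0<\delta<1$ and $\tau=13d+6\lceil\log(n/\delta)\rceil$, we have $p\ge1-\delta$.
\end{lemma}

\begin{proof}
A \emph{chain} consists of one rotation from each layer, each being a predecessor of the next. There are at most $n2^d$ chains, and $f(w)$ is the maximum of $d+2\sum_gw_g$ over all chains, with the sum taken along the chain. Let $W=3(2d+\lceil\log(n/\delta)\rceil)$, so that $\tau=d+2W$. We have $\mathbb E[(4/3)^{w_g}]=\sum_{j\ge1}(2/3)^j=2$. By independence and Markov's inequality, the sum along a given chain exceeds $W$ with probability at most $2^d(3/4)^W\le2^{d-W/3}$. A union bound gives $1-p\le n4^d2^{-W/3}\le\delta$.
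\end{proof}

\subsubsection{Removing the Error}

The circuit $V$ receives the angles only through the states of its ancillas, and no fixed circuit of this kind can be exact for all angles~\cite{NCh}. Its success probability does not depend on the input, however. We can therefore use the oblivious amplitude amplification of Berry et al.~\cite{BCCKS}, whose short proof we include.

\begin{lemma}\label{lem:amplify}
Let $U$ and $V$ be unitaries, and let $\Pi$ be a projector such that $\Pi V\ket\psi\ket0=\frac12(U\ket\psi)\ket\xi$ for a unit vector $\ket\xi$ and all $\ket\psi$. Let $\Lambda$ be the projector onto the states with all ancillas zero. Then
\[
A=V(I-2\Lambda)V^{-1}(2\Pi-I)V
\]
implements $U$ with residue $\ket\xi$.
\end{lemma}

\begin{proof}
The map $2\Pi V$ is an isometry on the range of $\Lambda$, so $\Lambda V^{-1}\Pi V\Lambda=\Lambda/4$. Let $v=\ket\psi\ket0$ and $v'=V^{-1}(2\Pi-I)Vv=2V^{-1}\Pi Vv-v$. Then $\Lambda v'=-v/2$, and hence $(I-2\Lambda)v'=2V^{-1}\Pi Vv$. It follows that $Av=2\Pi Vv$.
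\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
We construct $V$ and $\Pi$ for the circuit $U=\widehat C$, which has $3n$ qubits and $d\in O(D)$ layers of rotations.

For part (a), choose $\tau\in O(D+\log n)$ by Lemma~\ref{lem:delay} such that $p\ge1/2$. In the first layer of $V$, prepare one further qubit with amplitude $1/(2\sqrt p)$ on $\ket1$, and let $\Pi$ also require this qubit to be $1$. By Lemma~\ref{lem:async}, the hypothesis of Lemma~\ref{lem:amplify} now holds. Each of the two reflections in $A$ tests a conjunction of $O(nd\tau^2)$ literals. We compute this conjunction by a binary tree of Toffoli gates, apply the sign, and uncompute it. This takes depth $O(\log(nd\tau^2))\subseteq O(\tau)$ and $O(nd\tau^2)$ additional ancillas. Thus $A$ has depth $O(\tau)$, and only three of its layers contain gates outside Clifford+$T$. Lemma~\ref{lem:clean} with $\eta=0$ removes the residue and doubles the number of these layers.

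For part (b), choose $\tau\in O(D+\log(n/\eta))$ such that $1-p\le\eta^2/16$. By Lemma~\ref{lem:async}, the vector $V\ket\varphi\ket0$ is within $\sqrt{1-p}\le\eta/4$ of $(\widehat C\ket\varphi)\ket\xi$ for every unit vector $\ket\varphi$. The first layer of $V$ has $K\in O(nd\tau)$ gates. By Theorem~\ref{thm:known}(c), we can replace each of them by a Clifford+$T$ circuit with error $\eta/(4K)$. These circuits run in parallel, so they add depth $O(\log(K/\eta))\subseteq O(\tau)$. The total error is at most $\eta/2$, and Lemma~\ref{lem:clean} completes the proof.
\end{proof}

\subsubsection{Evaluation Via Slices}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cut the circuit into $O(1+D/\log n)$ slices of depth at most $\lceil\log n\rceil$. By Theorem~\ref{thm:normal}(a), each slice is implemented on $m\in O(n\log^3n)$ qubits by six layers of one-qubit gates and at most seven Clifford+$T$ circuits of depth $O(\log n)$. Each of the six layers takes one round. By Theorem~\ref{thm:ct} and because $k\le n$, each of the Clifford+$T$ circuits takes $O(\log n/\log k)$ rounds with total memory $O(mk)$. All ancillas return to zero after every slice and can be used again for the next one.
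\end{proof}

\begin{corollary}\label{cor:classes}
Let $i\ge0$ and $0<\epsilon<1/2$. Every family of circuits on $n$ qubits with depth $O(\log^{i+1}n)$ is implemented by programs with $O(\log^in)$ rounds, reducer memory $O(n^{1-\epsilon})$, total memory $O(n^{2(1-\epsilon)})$, and reducers of polynomial size.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $k=\lceil n^\gamma\rceil$ for a constant $0<\gamma<1-2\epsilon$.
\end{proof}

Given the angles $\theta_g$, the only part of the construction that is not explicit is the amplitude $1/(2\sqrt p)$ of each slice. It depends only on which rotations act on which qubits, but we have no efficient way of computing it exactly. For $D\in n^{O(1)}$, we can avoid it by using Theorem~\ref{thm:normal}(b) with $\eta=n^{-c}/D$ in each slice, where $c$ is any positive constant. The bounds of Theorem~\ref{thm:main} then hold with error $n^{-c}$ for an explicit program whose reducers are Clifford+$T$ circuits.

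\subsection{Lower Bounds}\label{sec:lower}

Two elementary arguments show that the simulation needs both large reducers and additional memory, even if a residue is allowed.

\begin{proposition}\label{prop:lower}
Let $n$ be sufficiently large, $1\le D\le\log n$, $k\ge2$, and $M\ge n$. Suppose that every circuit of $\CNOT$ gates of depth $D$ on $n$ qubits is implemented with a residue in $R$ rounds, with reducer memory $k$ and total memory $M$. Then
\[
R\ge\frac D{\log k}
\qquad\text{and}\qquad
R\ge\min\Bigl\{\frac{\log n}{2\log k},\ \frac{Dn}{32M}\Bigr\}.
\]
\end{proposition}

\begin{proof}
After $R$ rounds, the state of a qubit depends on a set of at most $k^R$ initial qubits, and this set is determined by the keys. A binary tree of $\CNOT$ gates of depth $D$ computes the parity of $2^D$ bits. Hence $k^R\ge2^D$, which is the first bound.

For the second bound, we may assume that $M\le Dn$ and $R\log k\le\frac12\log n$. Let $q=\lfloor n/(2D)\rfloor$, and choose disjoint sets $A_1,\dots,A_D,B_1,\dots,B_D$ of $q$ qubits each. For every pair $(a,b)$, choose a perfect matching between $A_a$ and $B_b$, and apply $\CNOT$ gates from $A_a$ to $B_b$ along it in layer $1+((a+b)\bmod D)$. This gives $(q!)^{D^2}$ circuits. Each of them is determined by the $D$ partners of each of its $Dq$ target qubits, and the output of a target depends on all of its partners.

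There are at most $M^{MR}$ ways to partition $M$ qubits in each of $R$ rounds. Once the partitions are fixed, there are at most $k^R$ candidates for each partner. Thus $(q!)^{D^2}\le M^{MR}k^{RD^2q}$. For large $n$, we obtain
\[
2MR\log n\ \ge\ MR\log M\ \ge\ D^2q\bigl(\log(q/e)-R\log k\bigr)\ \ge\ \frac{Dn}4\cdot\frac{\log n}4 .\qedhere
\]
\end{proof}

By the first bound, the number of rounds in Theorem~\ref{thm:ct} is optimal up to logarithmic depth, and that in Theorem~\ref{thm:main} is optimal for $D\in\Theta(\log n)$, whatever the total memory. By the second, programs with total memory $O(n)$ gain only a constant factor when $D\le\log n/\log k$.

\section{Conclusion and Research Opportunities}\label{sec:conclusion}

The logarithmic speed-up of Frei and Wada does not depend on copying the data. Every quantum circuit of at least logarithmic depth enjoys it as well, exactly and for every $0<\epsilon<1/2$. Teleportation takes the place of duplication, so that only the error bits have to be copied. Asynchronous execution then extends the simulation from Clifford+$T$ to arbitrary gates at an additive cost in depth.

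The most immediate question concerns this additive cost. The term $\log n/\log k$ in Theorem~\ref{thm:main} is constant when $k=n^{\Omega(1)}$, but it dominates when the circuit is very shallow and the reducers are small. Can every circuit of depth $D$ be implemented exactly by $O(1)$ layers of gates whose size depends on $D$ alone? Theorem~\ref{thm:ct} shows this for Clifford+$T$ circuits, and we do not know it for arbitrary gates. It would also be good to have an exact program that can be written down in polynomial time.

Two further questions concern memory. Our method does not reach the case $\epsilon=1/2$ of linear total memory. More generally, Theorem~\ref{thm:ct} enlarges the total memory by a factor exponential in the speed-up, while Proposition~\ref{prop:lower} forces only a linear factor, and only for shallow circuits. Finally, a classical program with fixed keys and reducer memory $k$ can be sped up by a factor of $t$ using reducer memory $k^{O(t)}$, however complicated its reducers are. Our results give the quantum version of this statement for constant $k$ and at least logarithmically many rounds. We leave open whether it holds for all $k$.

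\end{document}
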